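\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{{\bf C}}
\newcommand{\dd}{{\bf d}}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\fine}{\hfill$\square$}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Asymptotic controllability and optimal control:\\ the regularity threshold for Minimum Restraint Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system with continuous dynamics $f$ and compact control set is to be steered asymptotically to a closed target with compact boundary, at a continuous running cost $l\ge0$. Motta and Rampazzo proved that a semiconcave Minimum Restraint Function $U$, with multiplier $p_0>0$, yields global asymptotic controllability and bounds the value function by $U/p_0$. We determine the regularity of $U$ that this conclusion requires, when the defining inequality is imposed on proximal subgradients with a continuous positive margin. The velocity sets need not be convex. In dimension $n\le2$, lower semicontinuity is enough. In dimension $n\ge3$, given concave moduli $\omega$ and $\eta$, the conclusion holds for all $f$ with local modulus $\omega$ and all $U$ with local modulus $\eta$ if and only if
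$\liminf_{r\to0^+}\eta(r)\big/\int_0^r ds/\omega(s)=0$.
For H\"older exponents $\gamma,\theta\in(0,1]$ this means $\gamma+\theta>1$.
\end{abstract}

\section{Introduction}

Fix a closed {\it target} $\C\subset\R^n$, with complement $\C^c$ and distance function $\dd$. A trajectory-control pair $(z,\alpha):[0,T_z)\to\C^c\times A$, with $T_z\le+\infty$, is {\it admissible from $x$} if
\begin{equation}\label{ode}
\dot z=f(z,\alpha),\qquad z(0)=x,\qquad \lim_{t\to T_z^-}\dd(z(t))=0 .
\end{equation}
Given a Lagrangian $l\ge0$, the cost and the value function are
\[
\J_{z,\alpha}\doteq\int_0^{T_z}l(z(t),\alpha(t))\,dt,\qquad
\V(x)\doteq\inf\{\J_{z,\alpha}:\ (z,\alpha)\text{ admissible from }x\},
\]
and the Hamiltonian is
\[
H(x,p_0,p)\doteq\min_{a\in A}\big\{\langle p,f(x,a)\rangle+p_0\,l(x,a)\big\}.
\]
Motta and Rampazzo \cite[Theorem 1.1]{MR} considered a proper, positive definite, locally semiconcave $U$ such that $H(x,p_0,p)<0$ for all limiting gradients $p\in D^*U(x)$. They called it a {\it Minimum Restraint Function} (MRF). For merely continuous $f$ and $l$, they showed that its existence implies global asymptotic controllability (GAC) and, if $p_0>0$, the bound $\V\le U/p_0$.

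Natural candidates for $U$, such as minimum time functions, are often only H\"older continuous, or worse. We ask for which functions the theorem remains true. With the inequality understood as in Definition \ref{MRF} below, the answer is as follows.

\medskip
{\it If $n\le 2$, the theorem holds for continuous $f$ and lower semicontinuous $U$. If $n\ge3$, and $\omega,\eta$ are concave moduli, it holds for all $f$ with local modulus $\omega$ and all $U$ with local modulus $\eta$ exactly when}
\begin{equation}\label{thr}
\liminf_{r\to0^+}\frac{\eta(r)}{\Theta_\omega(r)}=0,\qquad\text{\it where}\quad
\Theta_\omega(r)\doteq\int_0^r\frac{ds}{\omega(s)}\in(0,+\infty].
\end{equation}
Throughout, a finite number divided by $+\infty$ is $0$.

\medskip
The result of \cite{MR} has been extended to unbounded controls \cite{LMR}, to feedback stabilization \cite{LM1,LM2}, and to inequalities involving Lie brackets \cite{FMR}. The closest works are by Lai and Motta, and concern locally Lipschitz $f$ and $l$. For such data they allow locally Lipschitz MRFs in \cite{LM1}. In \cite{LM3} they prove that the existence of a continuous MRF is necessary and sufficient for GAC with regulated cost. To our knowledge, semiconcavity has so far been removed from the theorem only under Lipschitz assumptions on the dynamics.

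Lower semicontinuous Lyapunov functions are classical for {\it convex-valued} differential inclusions \cite{AC,CLSW}. That theory produces trajectories of the convexified system. When $f$ is not Lipschitz these need not be limits of trajectories of the original system, as an example of Pli\'s shows (see \cite[Chapter 2]{AC}). Our results say when this defect can destroy controllability in the presence of a Lyapunov function.

The rest of this section contains the statements and definitions. Section \ref{Heur} presents the ideas and the examples, including the one responsible for the necessity of (\ref{thr}). The theorems are proved in Section \ref{proof}, from two propositions established in Section \ref{tech}. Section \ref{conv} gives a converse for $n\le2$.

\subsection{Precise statement of the main results}

The standing hypotheses are those of \cite{MR}:
\begin{itemize}
\item[\it (i)] $A$ is a nonempty compact subset of a Euclidean space, and controls are Borel measurable;
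\item[\it (ii)] $\C$ is closed, and $\partial\C$ is nonempty and compact;
\item[\it (iii)] $f:\C^c\times A\to\R^n$ and $l:\C^c\times A\to[0,+\infty)$ are continuous.
\end{itemize}
By (ii), the sets $\{r\le\dd\le R\}$ with $0<r\le R$ are compact subsets of $\C^c$. Solutions need not be unique, and $f,l$ may be unbounded near $\C$. Standard notation is recalled in Subsection \ref{defs}.

\begin{Definition}\label{MRF}
A lower semicontinuous $U:\C^c\to\R$ is a {\em generalized MRF}, with {\em multiplier} $p_0\ge0$ and {\em margin} $m$, if $m:\C^c\to(0,+\infty)$ is continuous and, for some $\chi_1,\chi_2\in\mathcal K_\infty$ and all $x\in\C^c$,
\begin{gather}
\chi_1(\dd(x))\le U(x)\le\chi_2(\dd(x)),\label{sand}\\
H(x,p_0,p)\le-m(x)\qquad\forall p\in\partial_PU(x).\label{HJ}
\end{gather}
\end{Definition}

For a closed ball $B\subset\C^c$, put
\[
\osc_B(r)\doteq\sup\{|U(y)-U(y')|:\ y,y'\in B,\ |y-y'|\le r\},
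\]
which is finite by (\ref{sand}). A modulus $\omega$ is a {\it one-sided modulus of $f$ on $B$} if
\begin{equation}\label{one}
\langle f(y,a)-f(y',a),\,y-y'\rangle\le|y-y'|\,\omega(|y-y'|)\qquad\forall y,y'\in B,\ \forall a\in A.
\end{equation}
Such moduli exist by uniform continuity.

\begin{Definition}
The {\em roughness index} of $U$ relative to $f$ at $x\in\C^c$ is
\[
\kappa(x)\doteq\inf_{B,\omega}\ \liminf_{r\to0^+}\frac{\osc_B(r)}{\Theta_\omega(r)}\in[0,+\infty],
\]
where $B\subset\C^c$ ranges over the closed balls centered at $x$, and $\omega$ over the one-sided moduli of $f$ on $B$.
\end{Definition}

\begin{Theorem}\label{T1}
Let $U$ be a generalized MRF with multiplier $p_0$ and margin $m$. Assume one of the following:
\[
{\bf(A)}\quad n\le2;\qquad\qquad {\bf(B)}\quad \kappa(x)<m(x)\quad\forall x\in\C^c .
\]
Then there is $\beta\in\mathcal{KL}$ such that from every $x\in\C^c$ there starts an admissible pair $(z,\alpha)$ with
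\begin{equation}\label{KL}
\dd(z(t))\le\beta(\dd(x),t)\qquad\forall t\in[0,T_z)
\end{equation}
and
\begin{equation}\label{cost}
p_0\,\J_{z,\alpha}<U(x)\qquad\text{if }p_0>0.
\end{equation}
In particular the system is GAC, and $\V<U/p_0$ if $p_0>0$. Under {\bf(B)}, the control can be chosen piecewise constant.
\end{Theorem}

\begin{Theorem}\label{T2}
Let $n\ge3$, and let $\omega,\eta$ be concave moduli.
\begin{itemize}
\item[\bf(i)] If (\ref{thr}) holds and $f\in C^\omega_{loc}$, then every generalized MRF in $C^\eta_{loc}$ has $\kappa\equiv0$. Hence the conclusions of Theorem \ref{T1} hold.
\item[\bf(ii)] If (\ref{thr}) fails, there is a problem with $\C=\{0\}$, four control values, $l\equiv0$ and $f\in C^\omega_{loc}$, which has a generalized MRF in $C^\eta_{loc}$ (with any multiplier) and is not GAC. In fact, there is an open set, having $0$ in its closure, from which no admissible pair starts.
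\item[\bf(iii)] For every $K>1$, Theorem \ref{T1} becomes false if {\bf(B)} is weakened to $\kappa\le Km$.
\end{itemize}
In particular, for $\gamma,\theta\in(0,1]$, the conclusions of Theorem \ref{T1} hold for all locally $\gamma$-H\"older dynamics and all locally $\theta$-H\"older generalized MRFs if and only if $\gamma+\theta>1$.
\end{Theorem}

\begin{Remark}\label{ends}{\rm
If $U$ is locally Lipschitz, then $\kappa\equiv0$ for every continuous $f$, because $r/\Theta_\omega(r)\le\omega(r)$. If $f$ locally has a one-sided Osgood modulus, that is, one with $\Theta_\omega\equiv+\infty$, then $\kappa\equiv0$ for every generalized MRF, even a discontinuous one. This includes the locally Lipschitz dynamics of \cite{LM3}. In all cases $l$ only has to be continuous.}
\end{Remark}

\begin{Remark}{\rm
Theorem \ref{T1} contains \cite[Theorem 1.1]{MR}. Indeed, an MRF in the sense of \cite{MR} is continuous up to $\partial\C$, proper and positive definite, which gives (\ref{sand}). Being locally semiconcave, it is locally Lipschitz and satisfies $\partial_PU\subset D^*U$ (see \cite{CS}). The function $x\mapsto\max_{p\in D^*U(x)}H(x,p_0,p)$ is negative and upper semicontinuous, so it has a negative continuous majorant $-m$. Finally $\kappa\equiv0$ by Remark \ref{ends}.}
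\end{Remark}

\begin{Remark}{\rm
Several ingredients are borrowed. The concatenation over shrinking neighborhoods of $\C$ and the rescaling of $f$ by $p_0l+m$ come from \cite{MR}. Case {\bf(B)} uses the doubling of variables of Crandall and Lions \cite{CL}. Osgood conditions, and the exchange of regularity of the coefficients for regularity of a solution, are familiar in comparison theory; see for instance \cite{P} and \cite{IL}, respectively. In particular, the two extreme cases of Remark \ref{ends} are within reach of standard arguments. Example \ref{Ex2} incorporates the chattering device of Pli\'s. The contributions of this paper are the exact threshold, the optimal constant in {\bf(B)}, and the absence of any threshold in the plane.}
\end{Remark}

\subsection{Basic definitions}\label{defs}

A {\it pair} $(z,\alpha)$ on an interval consists of a control $\alpha$ and a locally absolutely continuous $z$, with values in $\C^c$, such that $\dot z=f(z,\alpha)$ a.e. A control is {\it piecewise constant} if every compact subinterval of its domain splits into finitely many intervals on which it is constant.

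The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,+\infty)$. A continuous $\beta:[0,+\infty)^2\to[0,+\infty)$ is in $\mathcal{KL}$ if each $\beta(\cdot,t)$ is in $\mathcal K_\infty$ and each $\beta(r,\cdot)$ is nonincreasing with limit $0$. The system is {\it GAC} if, for some $\beta\in\mathcal{KL}$, an admissible pair satisfying (\ref{KL}) starts from every $x\in\C^c$.

A {\it modulus} is a continuous nondecreasing $\omega:[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$. We write $f\in C^\omega_{loc}$ if for every compact $\Gamma\subset\C^c$ there is $C$ with $|f(x,a)-f(y,a)|\le C\omega(|x-y|)$ for $x,y\in\Gamma$, $a\in A$. The same notation is used for functions of $x$ alone.

The {\it proximal subdifferential} $\partial_PU(x)$ is the set of $p\in\R^n$ such that, for some $\sigma\ge0$ and all $y$ near $x$,
\begin{equation}\label{prox}
U(y)\ge U(x)+\langle p,y-x\rangle-\sigma|y-x|^2 .
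\end{equation}
Finally, $w^\pm\doteq\max\{\pm w,0\}$, $\sgn0\doteq0$, and $\co$ denotes the convex hull.

\section{Heuristics of the proof and some examples}\label{Heur}

The first two subsections are motivation only and are not used in the proofs.

\subsection{A one dimensional differential inequality}

By (\ref{one}), the distance $r(t)$ between two trajectories with the same control satisfies $\dot r\le\omega(r)$. Thus an arbitrarily small error needs a time of about $\Theta_\omega(r)$, or more, to grow to size $r$.

Inequality (\ref{HJ}) provides a convexified trajectory along which $U$ pays for the cost and decreases at the additional rate $m$. Imitate it by fast switching, and start afresh whenever the error reaches $r$. Each restart increases $U$ by at most $\osc_B(r)$. The loss per unit time is then at most $\osc_B(r)/\Theta_\omega(r)$, and we are free to choose $r$. Condition {\bf(B)} says that the margin covers this loss.

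\subsection{A geometrical insight}

Suppose that the velocity of a planar curve is a positive combination of two independent available velocities. Follow the first field forward from a point of the curve, and the second backward from a slightly later point. The two arcs must cross. So the curve can be rejoined {\it exactly}, and the oscillation of $U$ plays no role.

In three dimensions the arcs can miss each other. In Example \ref{Ex2}, a family of surfaces can be crossed only outwards by the original system. The surfaces are all tangent to one axis, along which the convexified system moves inwards through them.

\subsection{Some examples}

\begin{Example}{\rm
Let $n\le2$, $\C=\{0\}$, $A=\{-1,1\}$, $l\equiv1$, and
\[
f(x,a)=a\,\big||x|-1\big|^{1/2}\frac{x}{|x|},\qquad U(x)=2\int_0^{|x|}\frac{dr}{|r-1|^{1/2}} .
\]
If $|x|\ne1$, then $H(x,1,\nabla U(x))=-1$. If $|x|=1$, then $\partial_PU(x)$ is empty, since $U$ has slope $-\infty$ in the inward direction. So Theorem \ref{T1} applies with $p_0=1$ and $m\equiv1$.

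This problem has no locally Lipschitz generalized MRF, and so none in the sense of \cite{MR}. Indeed, such a function would have locally bounded proximal subgradients on a dense set. Since $f$ vanishes for $|x|=1$, (\ref{HJ}) would force $m\le0$ there.}
\end{Example}

\begin{Example}\label{Ex2}{\rm
Let $n\ge3$, and let $\omega$ be a concave modulus for which $\Theta\doteq\Theta_\omega$ is finite; put $\Theta(0)\doteq0$. Fix $K>1$ and $c\in(0,1]$, and set $b\doteq1/(K-1)$. Write $x=(\xi,y,w)\in\R^{n-2}\times\R\times\R$. Take $\C=\{0\}$ and $l\equiv0$, and let the control select one of the four fields
\[
F_\pm(x)\doteq\big(-\xi,\ \pm1,\ c\,\omega(w^+)+w^-+|y|\big),\qquad
G_\pm(x)\doteq b\,\big(\xi,\ \pm1,\ -\omega(w^+)\big).
\]
Define
\[
U(x)\doteq|x|\,\exp\big(K|y|+K\Theta(w^+)\big).
\]

\smallskip\noindent
{\it Claim 1: $U$ is a generalized MRF with margin $m=U$ and any multiplier.}

Condition (\ref{sand}) is clear. For each $x\ne0$ we exhibit a curve $X$ such that
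\[
X(0)=x,\qquad X'(0)\in\co f(x,A),\qquad U(X(t))\le e^{-t}U(x)\quad\text{for small }t\ge0 .
\]
Inserting $X(t)$ in (\ref{prox}) then gives $H(x,p_0,p)\le\langle p,X'(0)\rangle\le-U(x)$ for all $p\in\partial_PU(x)$.

If $y=0$ and $w\le0$, take $X(t)=e^{-t}x$. Then $X'(0)=\frac12(F_++F_-)(x)$ and $U(X(t))=e^{-t}U(x)$.

Otherwise take $X(t)=(e^{bt}\xi,\ y-bt\sgn y,\ w(t))$, where $w(t)=w$ if $w\le0$, and $\Theta(w(t))=\Theta(w)-bt$ if $w>0$. Then $X'(0)\in\co\{G_+(x),G_-(x)\}$. For small $t$ we have $|X(t)|\le e^{bt}|x|$, while $|y|+\Theta(w^+)$ decreases by at least $bt$. Hence $U(X(t))\le e^{(1-K)bt}U(x)=e^{-t}U(x)$.

\smallskip\noindent
{\it Claim 2: $f\in C^\omega_{loc}$, $U\in C^\Theta_{loc}$, and $\kappa\le cKm$.}

Both $\omega$ and $\Theta$ are concave moduli. So they are subadditive and dominate a positive multiple of $r$ on bounded intervals, which proves the first two assertions.

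The functions $w^-$ and $-\omega(w^+)$ are nonincreasing in $w$. Therefore $\omega_1(r)\doteq c\,\omega(r)+(1+b)r$ is a one-sided modulus of $f$ on every ball. The ratio $\omega(r)/r$ is monotone, and it is unbounded near $0$ because $\Theta$ is finite. Hence $\Theta_{\omega_1}(r)/\Theta(r)\to1/c$ as $r\to0^+$. On a closed ball $B\not\ni0$, estimating the increments of $\log U$ gives
\[
\osc_B(r)\le\big(\max_BU\big)\big(K\Theta(r)+C_B\,r\big)
\]
for some constant $C_B$. Since $r/\Theta(r)\to0$, shrinking $B$ to its center $x$ yields $\kappa(x)\le cKU(x)$.

\smallskip\noindent
{\it Claim 3: if $c=1$, no admissible pair starts from a point with $\xi\ne0$ and $w\ge0$.}

Consider any pair starting from such a point. All four fields have nonnegative last component where $w<0$, so $w(t)\ge0$ for all $t$. Set $u(t)\doteq1$ when one of $F_\pm$ is used, and $u(t)\doteq-b$ otherwise. Then, a.e.,
\begin{equation}\label{exeq}
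\dot\xi=-u\,\xi,\qquad \dot y\ne0,\qquad \dot w=u\,\omega(w)+{\bf 1}_{\{u=1\}}|y| .
\end{equation}
An absolutely continuous function has zero derivative a.e.\ on each of its level sets. Applied to $y$, this shows that $y(t)\ne0$ a.e. Applied to $w$, it then shows that $u=-b$ a.e.\ on $\{t:w(t)=0\}$.

For $\delta>0$, the function $\Theta^\delta(r)\doteq\int_0^r ds/(\omega(s)+\delta)$ is $C^1$ on $[0,+\infty)$. By (\ref{exeq}),
\[
\Theta^\delta(w(t))-\Theta^\delta(w(0))\ge\int_0^tu\,\frac{\omega(w)}{\omega(w)+\delta}\,ds .
\]
Letting $\delta\to0$, we obtain by dominated convergence
\[
\Theta(w(t))-\Theta(w(0))\ \ge\ \int_0^tu\,{\bf 1}_{\{w>0\}}\,ds\ \ge\ \int_0^tu\,ds\ =\ \log\frac{|\xi(0)|}{|\xi(t)|}.
\]
So the continuous function $|\xi|\,e^{\Theta(w^+)}$ never falls below its positive initial value. As it vanishes at the origin, the trajectory stays away from $\C$.

\smallskip
Thus the system is not GAC for $c=1$. For $c<1/K$, Theorem \ref{T1}, applied to the same $U$, shows that it is GAC.}
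\end{Example}

\section{Proof of the main results}\label{proof}

\subsection{Preliminary results}

Let $U$ be a generalized MRF, and set
\[
R(r)\doteq\chi_1^{-1}(2\chi_2(r)).
\]
Then $R\in\mathcal K_\infty$, and $R(\dd(x))>\dd(x)$ on $\C^c$. For a continuous $\mu:\C^c\to(0,+\infty)$, consider the following property.
\begin{itemize}
\item[\bf(S)] For all $x\in\C^c$, $\rho\in(0,\dd(x))$ and $\eps>0$, there is a pair $(z,\alpha)$ on a compact interval $[0,T]$ such that
\begin{gather*}
z(0)=x,\qquad\dd(z(T))=\rho,\qquad \rho\le\dd(z(t))\le R(\dd(x))\quad\forall t\in[0,T],\\
\int_0^T\big[p_0\,l(z,\alpha)+\mu(z)\big]\,dt\le U(x)+\eps .
\end{gather*}
\end{itemize}
The next two results are proved in Section \ref{tech}.

\begin{Proposition}\label{PB}
Under {\bf(B)}, property {\bf(S)} holds for some continuous $\mu>0$, with piecewise constant controls.
\end{Proposition}

\begin{Proposition}\label{PA}
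Under {\bf(A)}, property {\bf(S)} holds with $\mu=m$.
\end{Proposition}

\subsection{Proof of Theorem \ref{T1}}

Fix $\mu$ for which {\bf(S)} holds.

\smallskip
{\it Step 1: a lower bound for $\int\mu$.} By compactness of the sets $\{r\le\dd\le r'\}$, there is a continuous $\nu:(0,+\infty)\to(0,1]$ with $\nu(\dd(y))\,|f(y,a)|\le\mu(y)$ on $\C^c\times A$. Set $c(r)\doteq\int_0^r\nu$. Along any pair, $|\frac{d}{dt}c(\dd(z))|\le\mu(z)$ a.e. Hence every pair admissible from $x$ satisfies
\begin{equation}\label{low}
\int_0^{T_z}\mu(z)\,dt\ge c(\dd(x))>0.
\end{equation}

{\it Step 2: the trajectory and its cost.} Define
\[
\rho_0(r)\doteq r,\qquad\rho_k(r)\doteq\min\big\{2^{-k}r,\ \chi_2^{-1}\big(2^{-k-2}c(r)\big)\big\}\quad(k\ge1).
\]
These numbers increase with $r$, and decrease strictly to $0$ as $k\to\infty$. Let $x_0=x$ and $r=\dd(x)$. For $k\ge1$, apply {\bf(S)} at $x_{k-1}$ with $\rho=\rho_k(r)$ and $\eps=2^{-k-2}c(r)$, and call the endpoint $x_k$. The $k$-th arc lies in
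\begin{equation}\label{arc}
\{\rho_k(r)\le\dd\le R(\rho_{k-1}(r))\}.
\end{equation}
So the concatenation $(z_x,\alpha_x)$ of these arcs is admissible from $x$. Under {\bf(B)} its control is piecewise constant. Since $U(x_k)\le2^{-k-2}c(r)$ for $k\ge1$, summing the estimates in {\bf(S)} gives
\begin{equation}\label{tot}
\int_0^{T_{z_x}}\big[p_0\,l(z_x,\alpha_x)+\mu(z_x)\big]\,dt\le U(x)+\frac{c(r)}2 .
\end{equation}
Together with (\ref{low}), this proves (\ref{cost}).

\smallskip
{\it Step 3: the $\mathcal{KL}$ estimate.} With $\sup\emptyset\doteq0$, put
\[
\beta_0(r,t)\doteq\sup\{\dd(z_x(s)):\ 0<\dd(x)\le r,\ t\le s<T_{z_x}\}.
\]
This function is nondecreasing in $r$, nonincreasing in $t$, and at most $R(r)$.

We show that $\beta_0(r,t)\to0$ as $t\to+\infty$. Fix $r,\delta>0$, set $r'\doteq R^{-1}(\delta)$, and choose $k\ge1$ with $R(\rho_k(r))\le\delta$. If $\dd(x)\le r'$, then $\dd(z_x)\le\delta$ at all times. If $r'<\dd(x)\le r$, then by (\ref{arc}) the first $k$ arcs lie in the compact set $\{\rho_k(r')\le\dd\le R(r)\}$. On this set $\mu\ge\mu_0$ for some $\mu_0>0$ independent of $x$. By (\ref{tot}), these arcs last at most $(\chi_2(r)+c(r))/\mu_0$ in total. Afterwards $\dd(z_x)\le\delta$, again by (\ref{arc}).

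Now set $\beta(0,t)\doteq0$ and, for $r>0$,
\[
\beta(r,t)\doteq re^{-t}+\frac1r\int_r^{2r}\!\!\int_{t-1}^{t}\beta_0(\varrho,s^+)\,ds\,d\varrho .
\]
Then $\beta_0(r,t)\le\beta(r,t)\le re^{-t}+\beta_0(2r,(t-1)^+)$. Hence $\beta$ is continuous, also at $r=0$, and tends to $0$ as $t\to+\infty$. The averaged term inherits the monotonicity properties of $\beta_0$, as one sees by substituting $\varrho=\lambda r$. Thus $\beta\in\mathcal{KL}$ and (\ref{KL}) holds. \fine

\subsection{Proof of Theorem \ref{T2}}

{\bf(i)} On a closed ball $B\subset\C^c$ there is $C>0$ such that $C\omega$ is a one-sided modulus of $f$ and $\osc_B\le C\eta$. Since $\Theta_{C\omega}=\Theta_\omega/C$, condition (\ref{thr}) gives $\kappa\equiv0$.

{\bf(ii)} If (\ref{thr}) fails, then $\Theta_\omega$ is finite and is bounded by a multiple of $\eta$ near $0$, hence on each bounded interval. So $C^{\Theta_\omega}_{loc}\subset C^\eta_{loc}$. Example \ref{Ex2} with $c=1$ has all the required properties, the open set being $\{\xi\neq0,\ w>0\}$.

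{\bf(iii)} Use Example \ref{Ex2} with $\omega(r)=\sqrt r$, $c=1$ and the given $K$.

Finally, let $\omega(r)=r^\gamma$ and $\eta(r)=r^\theta$. Then $\eta(r)/\Theta_\omega(r)=(1-\gamma)r^{\gamma+\theta-1}$, so (\ref{thr}) means $\gamma+\theta>1$. \fine

\section{Proofs of some technical results}\label{tech}

In this section the initial point in {\bf(S)} is called $x_0$. We fix $x_0$, $\rho$ and $\eps$, and set
\[
R_0\doteq R(\dd(x_0)),\qquad D\doteq\{\rho/2<\dd<R_0\},\qquad\Gamma\doteq\{\rho/2\le\dd\le R_0\}.
\]
It is enough to find a pair in $\Gamma$ that goes from $x_0$ to $\{\dd\le\rho\}$ and satisfies the integral bound in {\bf(S)}. Indeed, one can then stop it at the first time when $\dd=\rho$.

\subsection{Proof of Proposition \ref{PB}}

Passing to a smaller ball preserves (\ref{one}) and does not increase $\osc_B$. It follows that $\kappa$ is upper semicontinuous. So $m-\kappa$ is positive and lower semicontinuous, and a partition of unity gives a continuous $\mu$ with $0<\mu<m-\kappa$ on $\C^c$. This choice does not depend on $x_0,\rho,\eps$.

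Put $L(x,a)\doteq p_0l(x,a)+\mu(x)$ and $M\doteq2\chi_2(\dd(x_0))=\chi_1(R_0)$. Let $\Psi\doteq0$ on $\{\dd\le\rho\}$ and $\Psi\doteq M$ elsewhere. For $x\in\Gamma$ define
\[
W(x)\doteq\inf\Big\{\int_0^TL(z,\alpha)\,dt+\Psi(z(T))\Big\},
\]
where the infimum is over $T\ge0$ and pairs on $[0,T]$ that start at $x$, stay in $\Gamma$ and have piecewise constant control. Then $0\le W\le\Psi$. Let $W^*$ be the upper semicontinuous envelope of $W$ on $\Gamma$. We shall prove that
\begin{equation}\label{comp}
W^*\le U\quad\text{on }\Gamma .
\end{equation}
This suffices. Indeed, we may assume $U(x_0)+\eps<M$, and then a competitor for $W(x_0)$ with value at most $U(x_0)+\eps$ must end in $\{\dd\le\rho\}$.

\smallskip
{\it Step 1: $W^*$ is a subsolution.} Suppose $\psi$ is $C^1$ and $W^*-\psi$ has a local maximum at $x\in D$. We claim that
\begin{equation}\label{sub}
\langle\nabla\psi(x),f(x,a)\rangle+L(x,a)\ge0\qquad\forall a\in A .
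\end{equation}
Take $x_j\to x$ with $W(x_j)\to W^*(x)$. By Peano's theorem, for large $j$ there are solutions $z_j$ of $\dot z=f(z,a)$, $z(0)=x_j$, on a common interval $[0,t_0]$, with values in a small closed ball contained in $D$. A subsequence converges uniformly to a solution $z$ starting at $x$. By concatenation, $W(x_j)\le\int_0^tL(z_j,a)\,ds+W(z_j(t))$. Hence, for small $t>0$,
\[
0\le\int_0^tL(z,a)\,ds+W^*(z(t))-W^*(x)\le\int_0^tL(z,a)\,ds+\psi(z(t))-\psi(x).
\]
Dividing by $t$ and letting $t\to0$ gives (\ref{sub}).

\smallskip
{\it Step 2: choice of the penalization.} Suppose (\ref{comp}) is false. Then the upper semicontinuous function $W^*-U$ attains a maximum $\Delta>0$ on $\Gamma$, at some $\bar x$. Since $W^*(\bar x)>0$, we have $\dd(\bar x)\ge\rho$. Since $U(\bar x)<M$, we have $\dd(\bar x)<R_0$. So $\bar x\in D$.

Choose $\lambda$ with
\begin{equation}\label{lam}
\kappa(\bar x)<\lambda<m(\bar x)-\mu(\bar x).
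\end{equation}
There are a closed ball $B\subset D$ centered at $\bar x$, a one-sided modulus $\omega$ of $f$ on $B$, and $r_j\to0^+$ such that $\osc_B(r_j)<\lambda\Theta_\omega(r_j)$. Whether or not $\Theta_\omega$ is finite, we can approximate $\lambda/\omega$ from below and find $g_j\in C_c^\infty((0,r_j))$ with
\begin{equation}\label{gj}
0\le g_j\,\omega\le\lambda,\qquad\int_0^{r_j}g_j\,ds>\osc_B(r_j).
\end{equation}
Put $\varphi_j(r)\doteq\int_0^rg_j$. As $\varphi_j$ vanishes near $0$, the function $\varphi_j(|x-y|)$ is smooth.

\smallskip
{\it Step 3: doubling of variables.} Let $(x_j,y_j)$ maximize the upper semicontinuous function
\[
\Phi_j(x,y)\doteq W^*(x)-U(y)-\varphi_j(|x-y|)-|x-\bar x|^2
\]
on the compact set $\{(x,y)\in B\times B:|x-y|\le r_j\}$. The maximum is at least $\Phi_j(\bar x,\bar x)=\Delta$. Where $|x-y|=r_j$, (\ref{gj}) gives
\[
\Phi_j(x,y)\le\Delta+\osc_B(r_j)-\varphi_j(r_j)<\Delta .
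\]
Hence $|x_j-y_j|<r_j$. Any cluster point of $(x_j,y_j)$ has the form $(x^*,x^*)$, and by semicontinuity
\[
\Delta\le W^*(x^*)-U(x^*)-|x^*-\bar x|^2\le\Delta-|x^*-\bar x|^2 .
\]
So $x_j,y_j\to\bar x$, and for large $j$ the point $(x_j,y_j)$ is an unconstrained local maximum of $\Phi_j$.

Set $p_j\doteq g_j(|x_j-y_j|)\frac{x_j-y_j}{|x_j-y_j|}$, with $p_j\doteq0$ if $x_j=y_j$. Maximality in $y$ gives $p_j\in\partial_PU(y_j)$. By (\ref{HJ}), there is $a_j\in A$ with
\[
\langle p_j,f(y_j,a_j)\rangle+p_0l(y_j,a_j)\le-m(y_j).
\]
Maximality in $x$ and (\ref{sub}) give
\[
\langle p_j+2(x_j-\bar x),f(x_j,a_j)\rangle+p_0l(x_j,a_j)\ge-\mu(x_j).
\]
Subtract these inequalities. Since $f$ is bounded and $l$ is uniformly continuous on $B\times A$, it follows from (\ref{one}) and (\ref{gj}) that
\[
m(y_j)-\mu(x_j)\le\langle p_j,f(x_j,a_j)-f(y_j,a_j)\rangle+o(1)\le\lambda+o(1).
\]
In the limit this contradicts (\ref{lam}). \fine

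\subsection{Proof of Proposition \ref{PA}}

We use the weak decrease theorem \cite[Chapter 4, Theorem 6.1]{CLSW}, in the following form.

\smallskip
{\it Let $F$ be a bounded upper semicontinuous multifunction on $\R^N$ with nonempty compact convex values. Let $\phi:\R^N\to(-\infty,+\infty]$ be lower semicontinuous, and finite on an open set $O$. Assume that $\min_{v\in F(Y)}\langle q,v\rangle\le0$ for all $Y\in O$ and $q\in\partial_P\phi(Y)$. Then from each $Y_0\in O$ there starts a solution of $Y'\in F(Y)$ on $[0,+\infty)$ such that $\phi(Y(s))\le\phi(Y_0)$ whenever $Y([0,s])\subset O$.}

\smallskip
{\it Step 1: a convexified trajectory.} Set $g\doteq p_0l+m>0$ and $G\doteq f/g$. By (\ref{HJ}),
\[
\min_{a\in A}\langle p,G(x,a)\rangle\le-1\qquad\forall x\in\C^c,\ \forall p\in\partial_PU(x).
\]
Let $\psi$ be continuous, with compact support in $\C^c$, and equal to $1$ on $\Gamma$. Apply the theorem in $\R\times\R^n$ with $O=\R\times D$, $Y_0=(0,x_0)$ and
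\[
F(s,x)=\{1\}\times\psi(x)\co G(x,A),\qquad
\phi(s,x)=\begin{cases}s+U(x)&\text{if }x\in\Gamma,\\+\infty&\text{otherwise,}\end{cases}
\]
where $\psi G$ is extended by zero. We obtain a curve $\zeta$ starting at $x_0$ which, as long as it stays in $D$, satisfies
\[
\zeta'(s)\in\co G(\zeta(s),A)\ \text{ a.e.},\qquad s+U(\zeta(s))\le U(x_0).
\]
Let $S$ be its first exit time from $\{\rho<\dd<R_0\}$. The last inequality gives $S\le U(x_0)$, and also $\dd(\zeta(s))\le\chi_1^{-1}(U(x_0))<R_0$ on $[0,S]$. Hence $\dd(\zeta(S))=\rho$ and $\zeta([0,S])\subset D$.

\smallskip
{\it Step 2: return to the original system.} Apply Lemma \ref{plane} below with $\delta=\eps/U(x_0)$, obtaining $\tilde\zeta$, $\vartheta$ and $a$. Define
\[
\tau(s)\doteq\int_0^s\frac{\vartheta}{g(\tilde\zeta,a)}\,ds',\qquad T\doteq\tau(S),\qquad\varsigma(t)\doteq\min\{s:\tau(s)=t\},
\]
and put $(z,\alpha)\doteq(\tilde\zeta,a)\circ\varsigma$ on $[0,T]$. These maps are Borel, because $\varsigma$ is monotone. We have $\varsigma(\tau(s))=s$ whenever $\tau'(s)>0$. The change of variables formula for the monotone absolutely continuous function $\tau$ therefore gives, for every continuous $h$ on $D\times A$,
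\[
\int_0^th(z,\alpha)\,dt'=\int_0^{\varsigma(t)}\frac{h(\tilde\zeta,a)}{g(\tilde\zeta,a)}\,\vartheta\,ds .
\]
For $h=f$ the right-hand side equals $z(t)-x_0$, so $(z,\alpha)$ is a pair in $D$ starting at $x_0$. Since $\vartheta=0$ a.e.\ on $[\varsigma(T),S]$, it ends at $\tilde\zeta(S)=\zeta(S)$. For $h=g$ we get
\[
\int_0^T\big[p_0l(z,\alpha)+m(z)\big]\,dt\le(1+\delta)S\le U(x_0)+\eps .
\]
This proves {\bf(S)}. \fine

\begin{Lemma}\label{plane}
Let $n\le2$, let $D\subset\R^n$ be open, and let $G:D\times A\to\R^n$ be continuous. Let $\zeta:[0,S]\to D$ be absolutely continuous, with $\zeta'\in\co G(\zeta,A)$ a.e. Then for every $\delta>0$ there are a Lipschitz curve $\tilde\zeta:[0,S]\to D$ with the same endpoints as $\zeta$, and Borel maps $\vartheta:[0,S]\to[0,1+\delta]$, $a:[0,S]\to A$, such that
\[
\tilde\zeta'=\vartheta\,G(\tilde\zeta,a)\quad\text{a.e.}
\]
\end{Lemma}

\noindent{\sc Proof.}
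Let $N\subset D$ be a compact neighborhood of $\zeta([0,S])$, and let $M_G$ bound $|G|$ on $N\times A$. Put
\[
\Sigma(x)\doteq\{\lambda G(x,a):\ \lambda\in[0,1],\ a\in A\}.
\]
Let $E$ be the set of $s\in(0,S)$ at which $\zeta'(s)$ exists and belongs to $\co G(\zeta(s),A)\setminus\Sigma(\zeta(s))$.

\smallskip
{\it Step 1: the velocity at a point of $E$.} Fix $s\in E$. Write
\[
\zeta'(s)=\sum_{i=1}^k\lambda_iv_i,\qquad v_i=G(\zeta(s),a_i),\qquad\lambda_i>0,\qquad\sum_i\lambda_i\le1,
\]
with $k$ as small as possible. The $v_i$ are linearly independent. Otherwise there is a nontrivial relation $\sum c_iv_i=0$ with $\sum c_i\ge0$. Replacing $\lambda_i$ by $\lambda_i-tc_i$, where $t=\min\{\lambda_i/c_i:c_i>0\}$, would then remove a term without increasing the sum of the coefficients. Since $\zeta'(s)\notin\Sigma(\zeta(s))$, we also have $k\ge2$. So $E$ is empty if $n=1$. If $n=2$, then $k=2$ and the matrix $Q$ with columns $v_1,v_2$ is invertible.

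\smallskip
{\it Step 2: exact reconnection.} Keep $s\in E$ fixed. For small $h>0$, Peano's theorem gives curves $y_1,y_2:[0,2h]\to N$ with
\[
y_1'=G(y_1,a_1),\quad y_1(0)=\zeta(s),\qquad\quad y_2'=-G(y_2,a_2),\quad y_2(0)=\zeta(s+h).
\]
Write $\lambda=(\lambda_1,\lambda_2)$. By continuity of $G$ and differentiability of $\zeta$ at $s$,
\[
P_h(u)\doteq\frac{y_1(hu_1)-y_2(hu_2)}h=Q(u-\lambda)+o(1)\qquad\text{as }h\to0,
\]
uniformly for $u\in[0,2]^2$. Let $\Lambda\subset(0,2]^2$ be the closed square with center $\lambda$ and half-side $\frac12\min\{\lambda_1,\lambda_2,\delta\}$. For all small $h$, the continuous map
\[
u\mapsto u-Q^{-1}P_h(u)=\lambda+o(1)
\]
sends $\Lambda$ into itself. By Brouwer's theorem, $P_h(u)=0$ for some $u\in\Lambda$.

Follow $y_1$ for time $hu_1$, and then $y_2$ in reverse for time $hu_2$. This path joins $\zeta(s)$ to $\zeta(s+h)$ with the controls $a_1,a_2$, in time $h(u_1+u_2)\le(1+\delta)h$. After a linear change of time it becomes a curve $y:[s,s+h]\to N$ that agrees with $\zeta$ at both ends and satisfies $y'\in(1+\delta)\Sigma(y)$ a.e.

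\smallskip
{\it Step 3: covering.} The intervals $[s,s+h]$ of Step 2 form a Vitali cover of $E$. Choose pairwise disjoint intervals $I_i$ among them, at most countably many, that cover $E$ up to a null set. Let $\tilde\zeta$ be the curve of Step 2 on each $I_i$, and let $\tilde\zeta\doteq\zeta$ elsewhere.

Then $\tilde\zeta=\zeta+\sum_ie_i$, where $e_i$ is $(2+\delta)M_G$-Lipschitz and vanishes outside the interior of $I_i$. As the intervals are disjoint, dominated convergence gives $\sum_ie_i(s)=\int_0^s\sum_ie_i'$. So $\tilde\zeta$ is Lipschitz, has the same endpoints as $\zeta$, and satisfies $\tilde\zeta'=\zeta'$ a.e.\ outside $\bigcup_iI_i$. Almost every point outside this union lies outside $E$. Therefore $\tilde\zeta'\in(1+\delta)\Sigma(\tilde\zeta)$ a.e.\ on $[0,S]$.

The set $[0,1+\delta]\times A$ is compact and $(s,\vartheta,a)\mapsto\vartheta\,G(\tilde\zeta(s),a)$ is continuous. Filippov's selection lemma \cite{F} thus yields measurable $\vartheta,a$ with $\tilde\zeta'=\vartheta\,G(\tilde\zeta,a)$ a.e. They can be made Borel by a change on a null set. \fine

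\section{A remark on necessity}\label{conv}

Following \cite{LM3}, we say that the system is {\it GAC with regulated cost} if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that, from every $x\in\C^c$, some admissible pair satisfies (\ref{KL}) and $\J_{z,\alpha}\le\chi(\dd(x))$. For $n\le2$, Theorem \ref{T1} applies to every such system. As in \cite{S1,LM3}, we show this by means of the value function of a penalized problem.

\begin{Proposition}
Let $n\le2$. The system is GAC with regulated cost if and only if it has a generalized MRF with multiplier $1$. In that case, for all $x\in\C^c$,
\[
\V(x)=\inf\{U(x):\ U\text{ is a generalized MRF with multiplier }1\}.
\]
\end{Proposition}

\noindent{\sc Proof.}
Sufficiency and the inequality ``$\le$'' follow from Theorem \ref{T1}. Conversely, let $\beta,\chi$ be as above. By \cite[Proposition 7]{S2}, there are $\sigma_1,\sigma_2\in\mathcal K_\infty$ with $\beta(r,t)\le\sigma_1(\sigma_2(r)e^{-t})$. Choose $q\in\mathcal K_\infty$ such that $q\le\sigma_1^{-1}$ on $[0,1]$, and $q(\dd(y))\ge|f(y,a)|$ whenever $\dd(y)\ge2$. Then
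\[
\int_0^\infty q(\beta(r,t))\,dt\le\hat\chi(r)\doteq\int_0^{\sigma_2(r)}\frac{q(\sigma_1(s))}s\,ds,\qquad\hat\chi\in\mathcal K_\infty .
\]
For $\eps\in(0,1]$, let $\V_\eps$ be the value function for the Lagrangian $l+\eps\,q(\dd)$, and let $U_\eps$ be its lower semicontinuous envelope. We have $\V_\eps\le(\chi+\hat\chi)(\dd)$. The argument for (\ref{low}) applies to $\mu=q(\dd)$, and now we may take $\nu=1$ on $[3,+\infty)$. It gives $\V_\eps\ge\eps\,c(\dd)$ with $c\in\mathcal K_\infty$. So $U_\eps$ satisfies (\ref{sand}).

Let $p\in\partial_PU_\eps(x)$, with (\ref{prox}) valid on a closed ball $B\subset\C^c$ centered at $x$, and let $M_f$ bound $|f|$ on $B\times A$. Take $x_j\to x$ with $\V_\eps(x_j)\to U_\eps(x)$, and $1/j$-optimal pairs $(z_j,\alpha_j)$ for $\V_\eps(x_j)$. For small $t>0$ and large $j$, $z_j$ is defined and stays in $B$ on $[0,t]$. Hence
\begin{align*}
\V_\eps(x_j)+\frac1j&\ge\int_0^t\big[l(z_j,\alpha_j)+\eps q(\dd(z_j))\big]\,ds+U_\eps(z_j(t))\\
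&\ge\int_0^t\big[H(z_j,1,p)+\eps q(\dd(z_j))\big]\,ds\\
&\qquad+U_\eps(x)+\langle p,x_j-x\rangle-\sigma\big(|x_j-x|+M_ft\big)^2 .
\end{align*}
Let $j\to\infty$, divide by $t$, and let $t\to0$. We get $H(x,1,p)\le-\eps q(\dd(x))$. So $U_\eps$ is a generalized MRF with multiplier $1$.

Finally, fix $x$ and $\delta>0$, and take a pair admissible from $x$ with $\J_{z,\alpha}\le\V(x)+\delta$. Choose $T<T_z$ with $(\chi+\hat\chi)(\dd(z(T)))\le\delta$. By concatenation at time $T$,
\[
U_\eps(x)\le\V_\eps(x)\le\V(x)+2\delta+\eps\int_0^Tq(\dd(z))\,dt .
\]
Letting $\eps\to0$ and then $\delta\to0$ proves the inequality ``$\ge$''. \fine

\medskip
The construction of $U_\eps$ works in every dimension. It is sufficiency that can fail for $n\ge3$, as Example \ref{Ex2} shows.

\end{document}
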